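# MINIMIZATION OF A NONDIFFERENTIABLE CONVEX FUNCTION WITH UNKNOWN OPTIMAL VALUE: A TRUST REGION AND CONJUGATE SUBGRADIENT ALGORITHM WITH SQUARE-SUMMABLE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for minimizing a real-valued convex function on $R^n$ that attains its minimum. It combines a trust region ratio test with conjugate subgradient steps, stores a fixed number of vectors, and needs no constants of the problem. Without any boundedness assumption, we prove that the whole sequence of points converges to a minimizer and that the sum of the squared errors has a bound independent of $n$. Polyak's classical bound of this kind requires the optimal value to be known. For globally Lipschitz functions, a second method, with growing storage, bounds the tail of this sum with a constant tending to 1. No deterministic method achieves a smaller constant in all dimensions.

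**Keywords:** non-smooth convex optimization, trust region method, conjugate subgradient method, Polyak step, oracle complexity.

## 1. Introduction

We deal with the problem

$$\min_{x\in H} f(x), \tag{1.1}$$

where $H$ is $R^n$ or, more generally, a real Hilbert space. The function $f:H\to R$ is convex and bounded on bounded sets (the latter is automatic in $R^n$), and its set of minimizers $X^*$ is nonempty. Each iteration makes one call to an oracle, which returns the value and one subgradient of $f$ at a trial point. We write $f^*$ for the optimal value, $E_k=f(x_k)-f^*$ for the error of the $k$-th iterate, $D$ for the distance from $x_1$ to $X^*$, and $M$ for a bound on the subgradients.

Gardašević-Filipović and Djuranović-Miličić [9] combined a trust region with Wolfe's conjugate subgradient method [17]. Their Theorem 4.1 states that if the iterates stay in a compact set, then one of their accumulation points is optimal. It gives no rate. The stronger results known for other methods fall into three groups.

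(i) Proximal bundle methods converge as a whole sequence. They reach accuracy $\epsilon$ in $O(\epsilon^{-3})$ iterations, or in $O(\epsilon^{-2})$ when tuned with data of the problem (see [5], [13]).

(ii) Level methods attain the optimal order $E_k=O(MD/\sqrt k)$ without knowing $f^*$ (see [4], [14], and the recent parameter-free methods of [12]). The exact worst-case constant is attained when $M$, $D$ and the number of iterations are given, or with exact line searches (see [6], [7], [18]).

(iii) If $f^*$ is known, Polyak's method [16] satisfies

$$\sum_{k\ge1}E_k^2\le M^2D^2. \tag{1.2}$$

Its adaptation to unknown $f^*$ in [11] recovers the rate in (ii), up to a logarithm, rather than (1.2).

For nonincreasing errors, (1.2) is strictly stronger than the optimal rate. The rate permits the worst case to occur at every $k$, and then the series diverges. Under (1.2), the inequality $E_k\ge\theta MD/\sqrt k$ can hold for at most $2/\theta^2$ of the indices $k=2,4,8,\dots$, and $E_k=o(k^{-1/2})$ even in infinite dimension. A similar refinement of the optimal rate is known for smooth problems [1]. We know of no earlier dimension-free bound of the form (1.2) for nonsmooth problems with unknown $f^*$.

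We prove two such bounds. Theorem 4.1 concerns a new algorithm built from the two ingredients of [9]. Its points are automatically bounded, they converge to a minimizer (weakly in infinite dimension), and

$$\sum_{k\ge1}E_k^2\le C\,M^2D_h^2\log_2(2D_h/h),\qquad D_h=\max\{D,h\}.$$

Here $h>0$ is an arbitrary initial length, $C$ is an absolute constant, and $M$ is only a local bound. Theorem 5.2 concerns a second algorithm and globally $M$-Lipschitz functions. It gives

$$\sum_{k\ge m}E_k^2\le(1+Cm^{-1/3})M^2D^2$$

for all $m$ beyond an explicit threshold. Conversely, in infinite dimension every nonincreasing sequence allowed by (1.2) is a lower bound for the errors of any deterministic method on some function (Theorem 5.1).

Several tools are borrowed. Projection on two half-spaces goes back to Haugazeau [10] and is common in level methods. Two devices are adapted from Lemmas 2.2 and 3.3 of Jiang, Tang and Zhang [12], the closest earlier work: the aggregate information is kept when the predicted reduction grows, and a point is accepted only after a further decrease confirms it. The second algorithm uses tilted exponential weights, as in [8]. The main new steps are the summation argument of Lemma 4.3 and the running of Polyak's method for many levels on shared oracle calls.

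Section 2 collects the auxiliary facts. The algorithm is described in Section 3 and analysed in Section 4. Section 5 treats the lower bound and the exact constant.

## 2. THEORETICAL PRELIMINARIES

The inner product and the norm of $H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $B(x,r)$ for a closed ball and $a_+=\max\{a,0\}$. A vector $g$ belongs to the *subdifferential* $\partial f(y)$ if $f(x)\ge f(y)+\langle g,x-y\rangle$ for all $x$. Under our assumptions $f$ is continuous and weakly lower semicontinuous, $\partial f(y)$ is nonempty, and the subgradients are bounded on bounded sets (see [2]). The minimizer nearest to $x_1$ is denoted by $x^*$.

**Proposition 2.1.** *Suppose that $\|z_j-\bar x\|$ is nonincreasing in $j$ for every $\bar x\in X^*$, and that all weak sequential cluster points of $\{z_j\}$ belong to $X^*$. Then $\{z_j\}$ converges weakly to a point of $X^*$.*

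*Proof.* This is Theorem 5.5 of [2]. □

**Lemma 2.1.** *Let $p,g\in H$ and $c\in R$. Suppose that the set*

$$Q=\{q \mid \langle p,q-p\rangle\ge0,\ \langle g,q-p\rangle\le-c\}$$

*is nonempty, and let $p^+$ be its shortest vector. Then $\langle p^+,q-p^+\rangle\ge0$ for all $q\in Q$, and*

$$\|p^+\|^2\ge\|p\|^2+\|p^+-p\|^2,\qquad \|g\|\,\|p^+-p\|\ge c_+ .$$

*Proof.* The first assertion characterizes the projection of $0$ on $Q$. The other two follow from the first and the second constraint at $q=p^+$. □

**Lemma 2.2.** *If $0<\beta\le1/4$, $0\le\alpha\le1$ and $\nu\le1/(4\beta)$, then*

$$\exp\big(\beta(\alpha^2-\nu_+^2)\big)\le1-2\beta\alpha(\nu-\alpha).$$

*Proof.* The case $\nu<0$ follows from the case $\nu=0$. Let $\nu\ge0$, $\xi=\nu-\alpha$ and $t=2\beta\alpha\xi$. Then $t\le1/2$ and $t^2\le\beta\xi^2$. Hence

$$\ln(1-t)\ge-t-t^2\ge-\beta(2\alpha\xi+\xi^2)=\beta(\alpha^2-\nu^2).\qquad\square$$

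## 3. A MODEL ALGORITHM

The iterations are grouped into cycles. During a cycle the centre $z$ is fixed, and we update a direction $p$ and a number $\delta>0$. For $p\ne0$ put $s=-p/\|p\|^2$ and consider the linear model $f(z)+\langle s,x-z\rangle$. Its minimizer over the trust region $B(z,\delta\|p\|)$ is $y=z+\delta p$, and the predicted reduction is $\delta$. The ratio of actual to predicted reduction is therefore

$$r=\frac{f(z)-f(y)}{\delta}.$$

If $r\ge1/2$, the iteration is called *successful* and the radius is doubled. Otherwise the direction is corrected with the new subgradient. As in Wolfe's method, the cycle ends when $s$ becomes short. The centre then moves to the *last but one* successful trial point, if there is one.

**Algorithm 1**

- **Step 0:** Choose $x_1\in H$ and $h>0$. Compute $f(x_1)$ and $g_1\in\partial f(x_1)$; this is the oracle call of iteration 1. If $g_1=0$, stop. Otherwise put $\gamma=\|g_1\|$, $\lambda=\sqrt{32/31}$ and
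$$\sigma_j=\lambda^j/\gamma,\qquad \eta_j=\tfrac12\gamma h\lambda^{-2j}\qquad(j\ge0).$$
Set $z_0=x_1$, $j=0$, $k=1$.

- **Step 1:** Start cycle $j$ with $p=0$, $\delta=\eta_j$ and $w=w'=z_j$.

- **Step 2:** Set $x_k=z_j$ and $y_k=z_j+\delta p$. Obtain $f(y_k)$ and $g_k\in\partial f(y_k)$, and put $r_k=(f(z_j)-f(y_k))/\delta$.

- **Step 3:** If $r_k\ge1/2$, set $w'=w$, then $w=y_k$. Double $\delta$, increase $k$ by one and return to Step 2.

- **Step 4:** Let
$$Q_k=\{q\mid\langle p,q-p\rangle\ge0,\ \langle g_k,q-p\rangle\le r_k-1\}.$$
If $Q_k\neq\emptyset$ and its shortest vector $p^+$ satisfies $\|p^+\|\le\sigma_j$, set $p=p^+$, increase $k$ by one and return to Step 2.

- **Step 5:** Set $z_{j+1}=w'$ and $\delta_j=\delta$. Increase $j$ and $k$ by one and return to Step 1.

**Remark 1.** Step 4 has a closed form. If $g_k=0$, then $Q_k$ is empty. Otherwise the shortest vector satisfying the second constraint is

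$$-(1-r_k-\langle g_k,p\rangle)_+\,g_k/\|g_k\|^2.$$

If it also satisfies the first constraint, it is $p^+$. If not, both constraints must be active. Let $g^\perp$ be the component of $g_k$ orthogonal to $p$. Then $Q_k$ is empty when $g^\perp=0$, and otherwise

$$p^+=p-(1-r_k)\,g^\perp/\|g^\perp\|^2 .$$

In terms of $s$, the new vector is the shortest one in the segment joining $s$ and $g^\perp/(1-r_k)$. This is Wolfe's update, with an orthogonalization and the factor $1/(1-r_k)$ in place of a line search. In $R^n$ an iteration needs $O(n)$ storage and operations, apart from the oracle.

## 4. CONVERGENCE PROOF

We assume $g_1\ne0$, since otherwise $x_1$ is optimal. Put

$$e_j=f(z_j)-f^*,\qquad a_j=\sigma_je_j,\qquad d_j=\|z_{j+1}-z_j\|.$$

The subgradient inequality gives $e_0\le\gamma D$, that is, $a_0\le D$.

**Lemma 4.1.** *At every execution of Step 2 in cycle $j$,*

$$\langle p,x-z_j\rangle\ge(f(z_j)-f(x))\|p\|^2\quad\text{whenever } f(x)\le f(z_j)-\delta. \tag{4.1}$$

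*Every cycle is finite, and*

$$f(z_j)-f(x)\le\max\{\delta_j,\ \|x-z_j\|/\sigma_j\}\quad\text{for all }x\in H. \tag{4.2}$$

*Proof.* Property (4.1) holds for $p=0$ and is preserved when $\delta$ is doubled. Suppose that it holds on entering Step 4. Take $x$ with $f(z_j)-f(x)\ge\delta$ and put $q=(x-z_j)/(f(z_j)-f(x))$. By (4.1), $\langle p,q-p\rangle\ge0$. The point $z_j+\delta q$ lies on the segment from $z_j$ to $x$. Convexity and the subgradient inequality therefore give

$$f(z_j)-\delta\ge f(z_j+\delta q)\ge f(z_j)-r_k\delta+\delta\langle g_k,q-p\rangle .$$

Thus $q\in Q_k$. By Lemma 2.1, $\langle p^+,q-p^+\rangle\ge0$, which is (4.1) for $p^+$.

If the cycle ends at this iteration, then either no such $x$ exists, or each such $x$ satisfies $\|q\|\ge\|p^+\|>\sigma_j$. This proves (4.2) for a finite cycle.

A successful iteration requires $\delta/2\le e_j$. Hence throughout cycle $j$

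$$\delta\le\max\{\eta_j,4e_j\},\qquad \|y_k-z_j\|\le\delta\sigma_j\le\max\{\tfrac12h\lambda^{-j},4a_j\}. \tag{4.3}$$

So there are finitely many successful iterations, and the subgradients of the cycle have a common bound $M_j>0$. By Lemma 2.1, each replacement of $p$ in Step 4 increases $\|p\|^2$ by at least $1/(4M_j^2)$. The cycle therefore has at most

$$4M_j^2\sigma_j^2+1 \tag{4.4}$$

unsuccessful iterations. □

**Lemma 4.2.** *For all $j$ and all $\bar x\in X^*$ we have $e_{j+1}\le e_j$ and*

$$\|z_{j+1}-\bar x\|^2+d_j^2\le\|z_j-\bar x\|^2, \tag{4.5}$$

$$\delta_j\le\max\{2\eta_j,\ 8(e_j-e_{j+1})\}. \tag{4.6}$$

*Moreover, $a_j\le\lambda D_h$.*

*Proof.* If the cycle has at most one successful iteration, then $z_{j+1}=z_j$ and $\delta_j\le2\eta_j$, so (4.5) and (4.6) hold.

Otherwise its last two successful iterations used $\delta=\delta_j/4$ and $\delta=\delta_j/2$. The first of them produced $z_{j+1}=z_j+(\delta_j/4)p$ with $f(z_{j+1})\le f(z_j)-\delta_j/8$. This gives (4.6) and $e_{j+1}\le e_j$. The second shows that $f^*\le f(z_j)-\delta_j/4$. Hence (4.1), at the first of these two iterations, applies to $\bar x$ and yields

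$$\langle p,\bar x-z_j\rangle\ge(\delta_j/4)\|p\|^2.$$

Equivalently, $\langle z_{j+1}-z_j,\bar x-z_{j+1}\rangle\ge0$, and (4.5) follows.

In particular $\|z_j-x^*\|\le D$. Taking $x=x^*$ in (4.2), and using (4.6) and $2\sigma_j\eta_j\le h$, we get

$$a_j\le\max\{D_h,\ 8\sigma_j(e_j-e_{j+1})\}.$$

If $a_j>D_h$, then $e_{j+1}\le\frac78e_j$, so $a_{j+1}\le\frac78\lambda a_j<a_j$. If $a_j\le D_h$, then $a_{j+1}\le\lambda D_h$. Since $a_0\le D$, the last assertion follows by induction. □

Boundedness of $\{a_j\}$ corresponds to the usual rate $O(k^{-1/2})$. To obtain more, we apply (4.2) at a later centre instead of a minimizer.

**Lemma 4.3.** $\sum_{j\ge0}a_j^2\le(200D_h)^2$.

*Proof.* Put $b_j=h\lambda^{-j}+d_j+\dots+d_{j+43}$. We have $\sum d_j^2\le D^2$ by (4.5), and $\sum\lambda^{-2j}=32$. The triangle inequality in $\ell^2$ gives

$$b:=\Big(\sum_j b_j^2\Big)^{1/2}\le\sqrt{32}\,h+44D\le49.7D_h .$$

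From (4.2) with $x=z_{j+44}$ and from (4.6),

$$e_j-e_{j+44}\le8(e_j-e_{j+1})+b_j/\sigma_j .$$

Multiply by $\sigma_j^2e_j$. Since $e_j(e_j-e_{j+1})\le e_j^2-e_{j+1}^2$ and $\lambda^{-44}=(31/32)^{22}<1/2$, we obtain

$$a_j^2-\tfrac12a_ja_{j+44}\le8\big(a_j^2-\tfrac{31}{32}a_{j+1}^2\big)+a_jb_j. \tag{4.7}$$

Let $A_J=\sum_{j=0}^Ja_j^2$ and $\tau_J=A_{J+44}-A_J$. Then

$$\sum_{j=0}^Ja_ja_{j+44}\le A_J+\tau_J,\qquad \sum_{j=0}^J\big(a_j^2-\tfrac{31}{32}a_{j+1}^2\big)\le a_0^2+\tfrac1{32}A_J .$$

Summing (4.7) over $0\le j\le J$ and applying the Cauchy–Schwarz inequality, we arrive at

$$\tfrac14A_J\le\tfrac12\tau_J+8D^2+b\sqrt{A_J}. \tag{4.8}$$

By Lemma 4.2 the numbers $\tau_J$ are bounded. Hence (4.8) shows that $A=\lim A_J$ is finite. But then $\tau_J\to0$, and (4.8) gives

$$A\le32D_h^2+198.8D_h\sqrt A.$$

This implies $\sqrt A\le200D_h$. □

The main theorem follows from these three lemmas.

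**Theorem 4.1.** *Let $f:H\to R$ be convex and bounded on bounded sets, with $X^*\neq\emptyset$. Apply Algorithm 1 with any $h>0$ and any $x_1$ for which $g_1\ne0$. Let $D_h=\max\{D,h\}$, and let $M$ bound the norms of the subgradients on $B(x^*,6D_h)$. Then:*

*(i) all iterates $x_k$ and all trial points $y_k$ lie in $B(x^*,6D_h)$;*

*(ii) both sequences converge to the same point $x_\infty$, and $0\in\partial f(x_\infty)$; the convergence is weak if $H$ is infinite-dimensional;*

*(iii) the errors are nonincreasing, $E_k=o(k^{-1/2})$, and*

$$\sum_{k\ge1}E_k^2\le4\cdot10^4\Big(8+\log_2\frac{D_h}{h}\Big)M^2D_h^2. \tag{4.9}$$

*Proof.* By (4.3) and Lemma 4.2, $\|x_k-x^*\|\le D$ and $\|y_k-x_k\|\le4\lambda D_h<5D_h$. This proves (i).

Since $e_j\le\lambda D_h/\sigma_j\to0$, every weak sequential cluster point of $\{z_j\}$ is a minimizer. By (4.5) and Proposition 2.1, $\{z_j\}$ converges weakly to some $x_\infty\in X^*$. All cycles are finite, so $\{x_k\}$ has the same limit. By Lemma 4.3, $a_j\to0$, and (4.3) gives $\|y_k-x_k\|\to0$. This proves (ii).

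Let $N_j$ be the number of iterations in cycle $j$, and put $L=\log_2(D_h/h)$. Since $e_j\le\gamma D$, the first inequality in (4.3) gives $\delta_j/\eta_j\le8\lambda^{2j}D_h/h$. So the cycle has at most $3+L+\log_2\lambda^{2j}$ successful iterations. By (i) we may take $M_j=M$ in (4.4). Also $4+\log_2t\le4t$ for $t\ge1$, and $1\le\lambda^{2j}\le M^2\sigma_j^2$. Therefore

$$N_j\le8M^2\sigma_j^2+L\le(8+L)M^2\sigma_j^2. \tag{4.10}$$

It follows that

$$\sum_kE_k^2=\sum_jN_je_j^2\le(8+L)M^2\sum_ja_j^2,$$

and Lemma 4.3 gives (4.9). The errors are nonincreasing by Lemma 4.2, so $kE_k^2\le2\sum_{i>k/2}E_i^2\to0$. □

**Remark 2.** In the usual count of iterations, $L$ enters only a lower-order term. Let $0<\epsilon\le MD_h$. A cycle with $e_j>\epsilon$ has $\sigma_j<\lambda D_h/\epsilon$. Summing the first inequality in (4.10) over these cycles shows that $E_k>\epsilon$ for at most

$$265(MD_h/\epsilon)^2+\big(2+64\ln(MD_h/\epsilon)\big)L$$

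indices $k$.

One more oracle call per iteration gives norm convergence to the nearest minimizer. The device is Haugazeau's [10]; see [3] for a related use in level methods.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $u_1=x_1$ and $g_k'\in\partial f(u_k)$, and let $u_{k+1}$ be the projection of $x_1$ on*

$$\{x\mid\langle u_k-x_1,x-u_k\rangle\ge0,\ \ f(u_k)+\langle g'_k,x-u_k\rangle\le f(x_k)\}.$$

*Then $\|u_k-x^*\|\to0$ and*

$$\Big(\sum_k(f(u_k)-f^*)^2\Big)^{1/2}\le MD+\Big(\sum_kE_k^2\Big)^{1/2}.$$

*Proof.* By induction and Lemma 2.1, each of these sets contains $X^*$. Hence

$$\|u_k-x^*\|^2+\|u_k-x_1\|^2\le D^2. \tag{4.11}$$

By the same lemma, step $k$ increases $\|u_k-x_1\|^2$ by at least $(f(u_k)-f(x_k))_+^2/M^2$. So $\sum_k(f(u_k)-f(x_k))_+^2\le M^2D^2$, which gives the stated bound. In particular, all weak cluster points of $\{u_k\}$ are minimizers. Thus $\liminf\|u_k-x_1\|\ge D$, and (4.11) yields $u_k\to x^*$. □

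## 5. THE EXACT CONSTANT

In this section $f$ is $M$-Lipschitz on all of $H$, and $D>0$ may be any upper bound on $\|x_1-x^*\|$. A *deterministic method* starts at $y_1=x_1$ and computes $x_k$ and $y_k$ from the first $k-1$ answers of the oracle.

We first show that square summability is the strongest possible conclusion. The proof is the resisting oracle of Nemirovsky and Yudin [15], with unequal offsets.

**Theorem 5.1.** *Let $\rho_1\ge\rho_2\ge\dots\ge0$ and $\sum\rho_k^2\le M^2D^2$. For every deterministic method on an infinite-dimensional $H$ there are an $M$-Lipschitz convex function with a minimizer in $B(x_1,D)$, and an oracle for it, such that $E_k\ge\rho_k$ for all $k$. If $\rho_k=0$ for $k>N$, the same holds in $R^n$ for $n>2N$.*

*Proof.* Assume $x_1=0$. When the method has produced $x_k$ and $y_k$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$, to $y_1,\dots,y_k$ and to $x_k$. Return the value $\max_{i\le k}(\rho_i+M\langle v_i,y_k\rangle)$ and the vector $Mv_i$ of the least maximizing index. In $R^n$ do this for $k\le N$ only. Put

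$$f(x)=\max\Big\{0,\ \sup_i\big(\rho_i+M\langle v_i,x\rangle\big)\Big\}.$$

The value returned at $y_k$ is at least $\rho_k$, while a piece with $i>k$ has the value $\rho_i\le\rho_k$ there. So all answers are correct for $f$. The function vanishes at $-\sum\rho_iv_i/M\in B(0,D)$, and $f(x_k)\ge\rho_k$. □

Taking $\rho_k=MD/\sqrt N$ for $k\le N$, with $N$ large, we see that for every $m$ no deterministic method can guarantee $\sum_{k\ge m}E_k^2\le cM^2D^2$ in all dimensions with $c<1$.

**Remark 3.** The logarithm in (4.9) is necessary for deterministic methods that have property (i) of Theorem 4.1. Run such a method on the real line from $0$, with the answers of the function $-x$. Let $t_k$ be the largest of $h,x_1,y_1,\dots,x_k,y_k$. For every $D>t_k$, the first $k$ answers are also those of $f_D(x)=\max\{-x,-D\}$. Property (i) thus gives $t_{k+1}\le7t_k$. Hence the error on $f_D$ is at least $D/2$ as long as $7^{k-1}h\le D/2$.

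**Remark 4.** The subgradient method $y_{k+1}=y_k-h_kg_k$ with $h_k=k^{-1/2}$ need not have square-summable errors. Take orthonormal vectors $y_1,v_1,v_2,\dots$ and put

$$c_k=1-h_k^2/2,\qquad y_{k+1}=c_ky_k+\sqrt{1-c_k^2}\,v_k,\qquad g_k=(y_k-y_{k+1})/h_k .$$

Then $\|g_k\|=1$. For $i<k$ we have $\langle g_i,y_k\rangle<0$, and for $i\ge k$ we have $\langle g_i,y_k\rangle=c_k\cdots c_{i-1}h_i/2$. So for $f=\max\{0,\sup_i\langle g_i,\cdot\rangle\}$ we get $g_k\in\partial f(y_k)$ and $f(y_k)-f^*=1/(2\sqrt k)$ for all $k$.

To approach the constant 1, we keep a list of *levels* $\ell$, which are guesses of $f^*$. Each level has a point $u_\ell$, which moves by Polyak-type projections. The oracle is called only at a weighted mean of these points, and its answer serves all of them.

**Algorithm 2**

- **Step 0:** Choose $x_1$ and $\Delta>0$. Call the oracle at $y_1=x_1$. Set $x_2=x_1$ and $T=2$. The list consists of the level $f(x_1)$, with the point $x_1$.

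- **Step 1:** Start an *epoch*. Put $q=\lceil T^{1/3}\rceil$ and $\beta=1/(4\sqrt T)$. Add to the list the levels $f(x_T)-\Delta2^{i/q}$ for all integers $|i|\le q^2$. Each new level receives a copy of the point of the least old level above it. Declare all levels $\ell<f(x_T)$ *active*, with $\delta_\ell=f(x_T)-\ell$ and weight $w_\ell=1$.

- **Step 2:** For $k=T,\dots,2T-1$ do the following.

  (a) For active $\ell$ put $\alpha_\ell=(f(x_k)-\ell)/\delta_\ell\in(0,1]$. With sums over the active levels, set
  $$y_k=\frac{\sum(w_\ell\alpha_\ell/\delta_\ell)\,u_\ell}{\sum w_\ell\alpha_\ell/\delta_\ell}.$$
  If no level is active, set $y_k=x_k$.

  (b) Obtain $f(y_k)$ and $g_k\in\partial f(y_k)$. Let $x_{k+1}$ be the better of $x_k$ and $y_k$.

  (c) For active $\ell$ put $\nu_\ell=(f(y_k)+\langle g_k,u_\ell-y_k\rangle-\ell)/\delta_\ell$. Multiply $w_\ell$ by $\exp\big(\beta(\alpha_\ell^2-(\nu_\ell)_+^2)\big)$. If $g_k\ne0$, subtract $\delta_\ell(\nu_\ell)_+\,g_k/\|g_k\|^2$ from $u_\ell$.

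  (d) Deactivate, for the rest of the epoch, each active level with $\nu_\ell>\sqrt T$ or $f(x_{k+1})\le\ell$.

- **Step 3:** Double $T$ and return to Step 1.

During the epoch starting at $T$ the list has $K=O(T^{2/3})$ levels. So the algorithm stores $O(k^{2/3})$ vectors at iteration $k$.

**Lemma 5.1.** *Let $\ell$ be active at the start of an epoch with $K$ levels. Let $G(\ell)$ be the sum of $\delta_\ell^2(\nu_\ell)_+^2$ over the iterations of the epoch at which $\ell$ is active. Then*

$$\sum_{k=T}^{2T-1}(f(x_k)-\ell)_+^2\le G(\ell)+\big(3K+4\sqrt T\ln K\big)\delta_\ell^2 .$$

*Proof.* Let $W$ be the total weight of the active levels. Initially $W\le K$. At most $K$ iterations deactivate a level, and at each of them every weight is multiplied by at most $e^\beta$.

Consider any other iteration, and put $\alpha'_\ell=(f(x_{k+1})-\ell)/\delta_\ell$. Every active level satisfies $\nu_\ell\le\sqrt T$, $0<\alpha_\ell'\le\alpha_\ell$ and

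$$\nu_\ell\ge\alpha'_\ell+\langle g_k,u_\ell-y_k\rangle/\delta_\ell .$$

By Lemma 2.2 its weight is multiplied by at most

$$1-2\beta\frac{\alpha_\ell}{\delta_\ell}\langle g_k,u_\ell-y_k\rangle+2\beta(\alpha_\ell-\alpha_\ell').$$

Multiply by $w_\ell$ and sum. The middle terms cancel by the choice of $y_k$. So $W$ is multiplied by at most $\exp\big(2\beta\sum_\ell(\alpha_\ell-\alpha'_\ell)\big)$.

Each $\alpha_\ell$ decreases by at most 1 during the epoch. Consequently no weight ever exceeds $Ke^{3\beta K}$. Taking logarithms, we obtain for the given level

$$\sum\big(\alpha_\ell^2-(\nu_\ell)_+^2\big)\le3K+4\sqrt T\ln K, \tag{5.1}$$

where the sum runs over the iterations at which it is active.

If $\ell$ is deactivated with $\nu_\ell>\sqrt T$, then $G(\ell)>T\delta_\ell^2$ and the assertion is immediate. Otherwise $\ell$ is active at every iteration of the epoch with $f(x_k)>\ell$, and the assertion is (5.1) multiplied by $\delta_\ell^2$. □

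**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $f$ be convex and $M$-Lipschitz on $H$, with a minimizer in $B(x_1,D)$, and put $\Lambda=|\log_2(\Delta/(MD))|$. Then the iterates of Algorithm 2 satisfy*

$$\sum_{k\ge m}E_k^2\le\big(1+Cm^{-1/3}\big)M^2D^2\qquad\text{for all }m\ge128(1+\Lambda^3).$$

*Proof.* Below, $c$ denotes absolute constants that may change from line to line. Epoch $t\ge1$ is the one with $T=2^t$. Let $\ell_t$ be the least level of its list that is not below $f^*$. Put $G_t=G(\ell_t)$, with $G_t=0$ if $\ell_t$ is not active at the start of the epoch.

Each update of $u_{\ell_t}$ is the projection on the set

$$\{x\mid f(y_k)+\langle g_k,x-y_k\rangle\le\ell_t\},$$

which contains $x^*$. So epoch $t$ decreases $\|u_{\ell_t}-x^*\|^2$ by at least $G_t/M^2$. Next, either $\ell_{t+1}=\ell_t$, or $\ell_{t+1}$ is new and $\ell_t$ is the least old level above it. In both cases $u_{\ell_{t+1}}$ starts where $u_{\ell_t}$ ended. The first of these points starts at $x_1$. Hence

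$$\sum_{t\ge1}G_t\le M^2D^2. \tag{5.2}$$

For $t\ge0$ put $S_t=\sum_{k=2^t}^{2^{t+1}-1}E_k^2$. The errors are nonincreasing and $E_1\le MD$. So $S_t\le2^tM^2D^2$, and $TE_T^2\le2S_{t-1}$ for $T=2^t\ge2$.

Let $t_0$ be the least positive integer with $2^{t_0}\ge8\Lambda^3$, and let $t\ge t_0$. Then $q\ge2\Lambda$, and therefore

$$E_T\le MD\le\Delta2^q,\qquad \Delta2^{-q}\le2^{-q/2}MD.$$

If $E_T<\Delta2^{-q}$, then

$$S_t\le T2^{-q}M^2D^2\le cT^{-1/3}M^2D^2.$$

Otherwise some integer $|i|\le q^2$ satisfies $2^{-1/q}E_T\le\Delta2^{i/q}\le E_T$. It follows that $\ell_t$ is active at the start of the epoch, $\delta_{\ell_t}\le E_T$, and $0\le\ell_t-f^*\le E_T/q$. For $k\ge T$ we then have

$$E_k^2\le(f(x_k)-\ell_t)_+^2+2E_T^2/q.$$

By Lemma 5.1 and $K\le cT^{2/3}$,

$$S_t\le G_t+\big(2T/q+3K+4\sqrt T\ln K\big)E_T^2\le G_t+cT^{2/3}E_T^2 .$$

In both cases

$$S_t\le G_t+c\,2^{-t/3}\big(S_{t-1}+M^2D^2\big),\qquad t\ge t_0. \tag{5.3}$$

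Let $t\ge t_0+2$. Start from $S_{t-3}\le2^tM^2D^2$ and apply (5.3) three times, using (5.2). This gives in turn

$$S_{t-2}\le c\,2^{2t/3}M^2D^2,\qquad S_{t-1}\le c\,2^{t/3}M^2D^2,\qquad S_t\le cM^2D^2.$$

Substituting the last bound in (5.3), we get

$$S_t\le G_t+c\,2^{-t/3}M^2D^2,\qquad t\ge t_0+3.$$

The assumption on $m$ ensures $\lfloor\log_2m\rfloor\ge t_0+3$. Summing over $t\ge\lfloor\log_2m\rfloor$ and using (5.2) completes the proof. □

## 6. CONCLUSION

For real-valued convex functions on $R^n$ that attain their minimum, Algorithm 1 needs no compactness assumption, all its points converge to one minimizer, and its squared errors have a dimension-free sum although $f^*$ is unknown. For globally Lipschitz functions, Algorithm 2 recovers the constant of Polyak's inequality asymptotically in the tail of the sum. This constant is optimal among dimension-free bounds for deterministic methods.

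These results concern the two algorithms given here, not the original algorithm of [9]. The absolute constants in (4.9) and Theorem 5.2 have not been optimized. For Algorithm 2 only the function values are controlled. We do not know whether the constant 1 can be reached with a fixed number of stored vectors.
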